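# The Basin Problem for Subspace Constrained Mean Shift: A Dichotomy Between Filaments and Higher-Dimensional Ridges

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace constrained mean shift (SCMS) is the standard algorithm for finding the $k$-dimensional ridges of a density on $\mathbb R^d$. Qiao (2026) identified its local attractor, the *stable ridge*. He asked how SCMS behaves far from that set, and whether the basins of the stable ridge fill the space up to a null set, as the basins of the modes do in modal clustering.

We show that without an eigengap condition the answer is no for every $d$ and $k$, even for Gaussian kernel estimates. With an eigengap, the answer depends on $k$. For filaments ($k=1$) of an analytic or o-minimal density, every bounded trajectory of the flow has finite length. If the ridge also satisfies a Morse-type condition, almost every such trajectory converges geometrically to the stable ridge. For every $k\ge2$, both conclusions are false under the same hypotheses: an open set of trajectories can circle an ellipse forever. This dichotomy also holds for the discrete algorithm with small steps. The main tool is a Łojasiewicz inequality that fails near the ridge but holds along trajectories.

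## 1 Introduction

Modal clustering assigns each point to the mode reached by gradient ascent on a density. For a Morse density with compact superlevel sets, the basins of the modes partition the space up to a null set. This fact gives the method a population target (Chacón, 2015).

Density ridges extend modes to curves and surfaces (Genovese et al., 2014). Ozertem and Erdogmus (2011) proposed SCMS to compute them. It follows the gradient after projecting onto the $d-k$ most negatively curved directions of the Hessian. These directions rotate, so SCMS is not a gradient system.

Zhang and Chen (2023) and Qiao (2026) prove convergence from points near a well-behaved ridge. Qiao also shows that the local attractor is the stable ridge, which is defined through the Jacobian of the projected gradient. He leaves two questions open:

> *What do SCMS trajectories do away from the ridge? Do the basins of the stable ridge partition the space almost everywhere?*

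### 1.1 Our Contributions

**Convergence for filaments.** For $k=1$ and any tame density, every bounded trajectory of the flow that keeps an eigengap has finite length (Theorem 4.1). The ridge may be degenerate or singular, and the start may be far from it. The result extends to the iteration, with the mean-shift step and general kernels, unless a limit point has multiplier exactly $-1$.

**The partition theorem for filaments.** If the ridge is cut out transversally, almost every such trajectory converges geometrically to the stable ridge (Theorem 4.2). Like the Morse condition, transversality holds after almost every linear perturbation.

**Counterexamples.** For each $2\le k\le d-1$ we construct an analytic example with a uniform eigengap and a transversal ridge on which an open set of trajectories does not converge (Theorem 4.3). We also show that, for every $k$, an open set of trajectories can lose the eigengap in finite time. This second failure survives perturbation of the density (Theorem 4.4).

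**Paper outline.** Section 2 gives the setting and Section 3 reviews the local theory. Section 4 states the results and Section 5 outlines the arguments. The appendices contain the full proofs.

### 1.2 Related Works

**Analysis of SCMS.** Ghassabeh et al. (2013) proved that the density increases along SCMS and that the steps tend to zero. This does not imply convergence of the iterates. Qiao and Polonik (2021) showed that SCMS can miss parts of the classical ridge. The closest results to ours are the local theorems of Zhang and Chen (2023) and Qiao (2026).

**Łojasiewicz arguments.** Deriving finite length from a gradient inequality goes back to Łojasiewicz (1963). See Kurdyka (1998) for o-minimal functions, Absil et al. (2005) for iterations, and Yamasaki and Tanaka (2024) for ordinary mean shift. For gradients projected onto a field of subspaces, the inequality can fail and trajectories can have infinite length (Dinh et al., 2009).

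**Geometry of ridges.** Points where the gradient is a Hessian eigenvector are critical points of the gradient norm on level sets (Hoffman et al., 1986). We use the Lagrangian of this constrained problem. The local model in Theorem 4.4 is the classical "monstar" umbilic (Berry and Hannay, 1977). We discard linearly unstable limits as in Lee et al. (2016).

## 2 Preliminaries

**Notations.** Let $U\subset\mathbb R^d$ be open, $f\in C^3(U)$ and $1\le k\le d-1$. The function $f$ may be a density or a log-density. Write
$$g=\nabla f,\qquad H=\nabla^2f,\qquad G=\tfrac12|g|^2 .$$
The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_d$. The constants $c,C>0$ may change between statements.

### 2.1 Density Ridges: Setups and Key Assumptions

The *gap region* is $U_k=\{x\in U:\lambda_k>\lambda_{k+1}\}$. Let $E(x)$ be the span of the eigenvectors for $\lambda_{k+1},\dots,\lambda_d$, and let $P(x)$ be the orthogonal projection onto it. On $U_k$, both $P$ and the vector field
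$$\xi=Pg$$
are $C^1$. Put $Z=\{z\in U_k:\xi(z)=0\}$.

Differentiating $\xi=P\xi$ at $z\in Z$ shows that $D\xi(z)$ has range in $E(z)$. Its spectrum therefore consists of $k$ zeros and the spectrum of
$$M(z)=D\xi(z)|_{E(z)} .$$

**Definition 2.1 (Stable ridge; Qiao, 2026).** The stable ridge $R$ is the set of $z\in Z$ at which every eigenvalue of $M(z)$ has negative real part.

**Assumption 2.2 (Tameness).** Near each point, $f$ is definable in an o-minimal structure.

All real-analytic functions are tame, as are all semialgebraic ones. This covers Gaussian mixtures and estimates with Gaussian, Cauchy or sufficiently smooth piecewise polynomial kernels, together with their logarithms.

**Assumption 2.3 (Transversality).** $D\xi(z)$ has rank $d-k$ at every $z\in Z$.

For $k=0$ this would be the Morse condition. It makes $Z$ a $k$-dimensional manifold, and it allows $M(z)$ to be singular or unstable.

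For $k=1$ and $f\in C^5$, the function $f(x)+b\cdot x$ satisfies Assumption 2.3 for almost every $b\in\mathbb R^d$. Indeed, the perturbation leaves $P$ unchanged. In a local frame of $E$, the map $(x,b)\mapsto P(x)(g(x)+b)$ is a submersion, so the parametric transversality theorem applies.

### 2.2 Subspace Constrained Mean Shift

We study the flow on $U_k$ and the iteration with a continuous step size $\eta:U\to(0,\infty)$:
$$\dot x_t=\xi(x_t),\qquad\qquad x_{t+1}=x_t+\eta(x_t)\,\xi(x_t).$$
The iteration may break eigenvalue ties arbitrarily.

A trajectory is *admissible* if it exists for all $t\ge0$, stays in a compact subset of $U$, and has its limit set $\Omega$ inside $U_k$. For the iteration we also require, for some $c_0>0$,
$$f(x_{t+1})-f(x_t)\ge c_0|\xi(x_t)|^2 .\tag{1}$$

A point $z\in Z$ is a *flip point* of the iteration if $I+\eta(z)M(z)$ has eigenvalue $-1$. There are none where $\eta\|D\xi\|<2$.

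**Example: kernel estimates.** Let $p(x)=\sum_iw_i\,\chi(|x-X_i|^2/h_i^2)$ with $w_i>0$. Assume that the profile $\chi$ is $C^3$, convex, nonincreasing and vanishes at infinity. On $U=\{p>0\}$, the function $\omega(x)=-2\sum_iw_ih_i^{-2}\chi'(|x-X_i|^2/h_i^2)$ is positive, and the mean-shift vector is $\nabla p/\omega$.

The usual SCMS algorithm is the iteration above with $(f,\eta)=(p,1/\omega)$ or $(\log p,\,p/\omega)$. Convexity gives
$$p(x+\Delta)\ge p(x)+\nabla p(x)\cdot\Delta-\tfrac12\omega(x)|\Delta|^2 .$$
So each step increases $p$ by at least $|P\nabla p|^2/(2\omega)$, and the iterates stay in a compact superlevel set. Admissibility then asks only for an eigengap at the limit points.

## 3 Review: What Is Known Near the Ridge?

Qiao (2026) works on a compact domain with a uniform eigengap. He also assumes uniform transverse contraction, $u^\top D\xi\,u\le-\gamma|u|^2$ for $u\in E$, and a lower bound on $|\xi|$ away from the stable region. He proves geometric convergence to $R$, for the flow and for small constant steps, from every start in a neighborhood of $R$.

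Contraction fails at a *fold*, where $E$ meets the tangent space of $Z$ and a stable branch turns into an unstable one. Folds persist under perturbation, so a global theory has to allow them.

## 4 Global Analysis of SCMS

### 4.1 Main Theory: Filaments

**Theorem 4.1 (Finite length).** Let $k=1$ and let $f\in C^3$ be tame. Every admissible trajectory of the flow has finite length and converges to a point of $Z$. The same holds for every admissible trajectory of the iteration whose limit set contains no flip point. If $f$ is analytic, then $|x_t-x_\infty|=O(t^{-\rho})$ for some $\rho>0$.

**Theorem 4.2 (Almost-everywhere partition).** Let $k=1$, let $f\in C^5$ satisfy Assumptions 2.2 and 2.3, and let $\mathcal K\subset U_1$ be compact. There is $\eta_0>0$ such that the following holds for the flow and for the iteration with any constant step $\eta\le\eta_0$. For Lebesgue-almost every $x_0$ whose trajectory stays in $\mathcal K$, the trajectory converges geometrically to a point of $R$.

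The flow preserves superlevel sets of $f$. Hence the basins of the connected components of $R$ partition, up to a null set, any compact superlevel set contained in $U_1$. If $U_1=\mathbb R^d$ and every set $\{f\ge f(x)\}$ is compact, they partition $\mathbb R^d$ up to a null set.

### 4.2 Necessity of the Dimension and Eigengap Conditions

**Theorem 4.3 (Non-convergence for $k\ge2$).** Let $2\le k\le d-1$. There is an analytic function $f$ on an open set $U\subset\mathbb R^d$ such that:

1. $\inf_U(\lambda_k-\lambda_{k+1})>0$, $\lambda_{k+1}<0$ on $U$, and Assumption 2.3 holds.
2. For a nonempty open set of starts, the trajectory is admissible and its limit set is an ellipse. This holds for the flow and for every sufficiently small constant step.

These trajectories stay in one compact subset of $U$. By a cutoff, $f$ agrees near that set with a smooth density on $\mathbb R^d$, up to an additive constant and a positive factor. The same is true with a log-density in place of a density.

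**Theorem 4.4 (Robust loss of the eigengap).** Let $1\le k\le d-1$. There are a polynomial $f_0$, balls $B'\subset B$ and $\delta>0$ with the following property. If $\|f-f_0\|_{C^3(B)}\le\delta$, every flow trajectory starting in $B'$ ends in finite time at a point where $\lambda_k=\lambda_{k+1}$.

The field $\xi$ is not defined at such a point, so $B'$ lies in no basin of $R$.

This failure occurs for Gaussian kernel estimates. Take a smooth compactly supported density that is proportional near $\overline B$ to $e^{f_0}$, or to $1+f_0$ if SCMS is run on the density itself. Its Gaussian smoothing with a small fixed bandwidth is $C^3$-close to it. Kernel estimates from i.i.d. samples converge to that smoothing in $C^3(B)$ almost surely.

For hypersurfaces, the behavior in Theorem 4.3 is exceptional.

**Proposition 4.5 (Generic hypersurfaces).** Let $k=d-1$. For a residual set of $f\in C^\infty(U)$, every admissible trajectory of the flow converges. The starts of those whose limit is outside $R$ form a null set.

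## 5 Proof Outline, Key Challenges, and Technical Novelty

### 5.1 Proof Outline and Key Challenges

Let $z$ be a limit point and put $s=f(z)-f$. The classical argument needs an inequality such as $|\xi|\ge c\,s^\theta$ near $z$. This is false, since $\xi$ vanishes on all of $Z$ and $f$ varies along $Z$. We proceed in three steps.

1. We find a second Lyapunov function, built from $G$.
2. Together with $f$, it keeps the trajectory away from the points where the inequality fails. This gives finite length.
3. The same inequality confines the basin of a fold to a thin region. A nearly invariant measure then shows that this basin is null.

### 5.2 Key Lemmas and Technical Novelties

Let $k=1$ and put $N=\lambda_1I-H$. This matrix preserves $E$ and is positive definite on it. Write $\langle u,v\rangle_N=u^\top Nv$. Since $\nabla G=Hg$ and $g-\xi$ lies in the top eigenspace,
$$\nabla G-\lambda_1\nabla f=-N\xi\qquad\text{on }U_1.\tag{2}$$
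This identity is where $k=1$ is used.

**Lemma 5.1 (Real spectrum).** For $z\in Z$ and $u,v\in E(z)$,
$$u^\top(\nabla^2G-\lambda_1H)v=-\langle u,Mv\rangle_N .$$
Hence $M(z)$ is self-adjoint for $\langle\cdot,\cdot\rangle_N$ and has real eigenvalues.

In the next two lemmas, $\Omega$ is any nonempty compact subset of $Z$. For the iteration we assume that it contains no flip point. Put $\bar\lambda=\max_\Omega\lambda_1$.

**Lemma 5.2 (Second Lyapunov function).** There are a neighborhood $\mathcal O$ of $\Omega$, constants $c,C>0$, and a function $Q$ with $|Q|\le C|\xi|^2$ on $\mathcal O$, such that
$$G-(\bar\lambda-c)f+Q$$
is nonincreasing along every trajectory in $\mathcal O$ on which $f$ is nondecreasing.

Call $\psi:[0,\infty)\to[0,\infty)$ a *gauge* if it is continuous and concave, $\psi(0)=0$, and it is $C^1$ with $\psi'>0$ on $(0,\infty)$.

**Lemma 5.3 (Łojasiewicz inequality along trajectories).** Let $f$ be tame and let $z\in\Omega$ satisfy $\lambda_1(z)=\bar\lambda$. There are a ball $B$ centered at $z$ and a gauge $\psi$ with the following property. Consider any trajectory in $\mathcal O$ with $f(x_t)\uparrow f(z)$, $G(x_t)\to G(z)$ and $\xi(x_t)\to0$. Put $s_t=f(z)-f(x_t)$. Then
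$$\psi'(s_t)\,|\xi(x_t)|\ge1\qquad\text{whenever }x_t\in B\text{ and }s_t>0.\tag{3}$$
If $f$ is analytic, one can take $\psi(s)=Cs^{1-\theta}$ with $\theta\in(\frac12,1)$.

The proof applies the Łojasiewicz inequality to a Lagrangian, with the multiplier treated as an extra variable. Taking $z$ to maximize $\lambda_1$ lets a single multiplier serve the whole limit set before we know that this set is a point.

## 6 Conclusions

The basins of the stable ridge do not fill the space in general. Under an eigengap, tameness and transversality, the partition is guaranteed exactly when $k=1$.

Two finer questions are not settled here. One is convergence of the iteration when its limit set contains a flip point. The other is whether a stronger genericity condition restores the partition for $2\le k\le d-2$, as it does for $k=d-1$.

## Appendix A. Standard Results Used

**Fact A.1** (Łojasiewicz, 1963; Kurdyka, 1998; concave form in Attouch et al., 2010). Let $F$ be $C^1$ and definable near $w_*$, with $F(w_*)=0$. There is a gauge $\varphi$ such that $\varphi'(F(w))\,|\nabla F(w)|\ge1$ for all $w$ near $w_*$ with $F(w)>0$. If $F$ is analytic, one can take $\varphi(s)=Cs^{1-\theta}$ with $\theta\in(\frac12,1)$.

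**Fact A.2** (Shub, 1987, Theorem III.7; the reduction theorem in Shilnikov et al., 1998, Chapter 5). Let $T$ be a $C^3$ local diffeomorphism with fixed point $z$.

1. Suppose $DT(z)$ has an eigenvalue of modulus greater than $1$. Then the points whose forward orbits stay in a small neighborhood of $z$ lie in a $C^1$ submanifold of positive codimension.
2. Otherwise, there is a locally invariant $C^2$ center manifold $W$, tangent at $z$ to the generalized eigenspace of the eigenvalues of modulus $1$. It contains all fixed points near $z$. The strong stable foliation gives a $C^1$ retraction $\pi$ of a neighborhood of $z$ onto $W$, with $\pi\circ T=T\circ\pi$ near $z$.

## Appendix B. Proof of Finite Length

### B.1 Proof of Lemma 5.1

Differentiating (2) at a point where $\xi=0$ gives
$$\nabla^2G-\lambda_1H-g\,\nabla\lambda_1^\top=-N\,D\xi .$$
Multiply by $u^\top$ on the left and by $v$ on the right, and use $u^\top g=u^\top\xi=0$. Self-adjointness follows because $\nabla^2G-\lambda_1H$ is symmetric. ∎

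### B.2 Proof of Lemma 5.2

**The flow.** Since $P$ commutes with $H$, we have $\dot f=|\xi|^2$ and $\dot G=\xi^\top H\xi\le\lambda_2|\xi|^2$. On the compact set $\Omega$ we have $\lambda_2<\lambda_1\le\bar\lambda$. So $\lambda_2\le\bar\lambda-c$ near $\Omega$ for some $c>0$, and we take $Q=0$.

**The iteration.** On $U_1$ define the continuous fields
$$J=P+\eta\,P\,D\xi\,P,\qquad Q=K\,\xi^\top N(P-J^2)\,\xi ,$$
where $K>0$ is chosen below.

For $z\in\Omega$, the matrix $J$ acts on $E(z)$ as $I+\eta M$. By Lemma 5.1 it is $N$-self-adjoint there. As $z$ ranges over $\Omega$, its eigenvalues $j$ on $E(z)$ form a compact subset of $\mathbb R\setminus\{-1\}$. We can therefore fix $K$ and $c_1>0$ such that
$$\tfrac12\eta(z)(1+j)+K(1-j^2)^2\ge c_1\tag{4}$$
for all these $z$ and $j$. Indeed, the first term is bounded below by a positive constant when $j>-1$, and the second term dominates for large $K$ when $j<-1$.

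Let $\Delta$ denote the change in one step. Take any $x_n\to z\in\Omega$ with $\xi_n=\xi(x_n)\ne0$, $\Delta f\ge0$, and $\xi_n/|\xi_n|\to u$. Then $u\in E(z)$. Taylor's formula, (2) and Lemma 5.1 give
$$\frac{\Delta G-\lambda_1(x_n)\Delta f}{|\xi_n|^2}\ \longrightarrow\ -\eta\langle u,u\rangle_N-\frac{\eta^2}2\langle u,Mu\rangle_N=-\frac\eta2\langle u,(I+J)u\rangle_N .$$

We have $0\le\Delta f\le C|\xi_n|^2$ and $\lambda_1(z)\le\bar\lambda$. So replacing $\lambda_1(x_n)$ by $\bar\lambda$ cannot increase the upper limit.

Next, $\xi(x_n+\eta\xi_n)/|\xi_n|\to Ju$. Hence
$$\frac{\Delta Q}{|\xi_n|^2}\ \longrightarrow\ K\langle Ju,(I-J^2)Ju\rangle_N-K\langle u,(I-J^2)u\rangle_N=-K\langle u,(I-J^2)^2u\rangle_N .$$

Adding the two limits and using (4),
$$\limsup_n\frac{\Delta(G-\bar\lambda f+Q)}{|\xi_n|^2}\le-c_1\min_\Omega(\lambda_1-\lambda_2)<0 .$$
By compactness there is $c_2>0$ such that $\Delta(G-\bar\lambda f+Q)\le-c_2|\xi|^2$ at all points near $\Omega$ with $\Delta f\ge0$. Since $\Delta f\le C|\xi|^2$, the lemma follows with $c=c_2/C$. ∎

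### B.3 Proof of Lemma 5.3

The function in Lemma 5.2 is at least its limit along the trajectory. Therefore
$$G(x_t)-G(z)+\bar\lambda s_t\ \ge\ c\,s_t-C|\xi(x_t)|^2 .\tag{5}$$

Consider the tame function
$$F(x,\lambda)=G(x)-G(z)+\lambda\,\big(f(z)-f(x)\big).$$
It vanishes at $(z,\bar\lambda)$. By (2),
$$\nabla F\big(x,\lambda_1(x)\big)=\big(-N(x)\xi(x),\ f(z)-f(x)\big).$$
Let $\varphi$ be the gauge given by Fact A.1 at $(z,\bar\lambda)$. By concavity, $s\varphi'(cs/4)\le(4/c)\varphi(cs/4)\to0$ as $s\downarrow0$.

Enlarge $C$ if necessary, and choose $B$ so small that for all $x\in B$:

- $|\lambda_1(x)-\bar\lambda|\le c/2$ and $\|N(x)\|\le C$;
- Fact A.1 applies at $(x,\lambda_1(x))$;
- $s\varphi'(cs/4)\le\frac12$ whenever $s=f(z)-f(x)>0$.

Let $x_t\in B$ with $s=s_t>0$, and write $\xi=\xi(x_t)$. There are two cases.

*Case 1: $C|\xi|^2\ge cs/4$.* Then $2\sqrt{C/(cs)}\,|\xi|\ge1$.

*Case 2: $C|\xi|^2<cs/4$.* Then (5) gives $F(x_t,\lambda_1(x_t))\ge cs/4$. Since $\varphi'$ is nonincreasing,
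$$1\le\varphi'(cs/4)\,(C|\xi|+s)\le C\varphi'(cs/4)\,|\xi|+\tfrac12 .$$

In both cases (3) holds with
$$\psi(s)=\frac{8C}{c}\,\varphi(cs/4)+4\sqrt{Cs/c}.$$
In the analytic case, $\psi'(s)\le C's^{-\theta}$ for bounded $s$, which gives the last claim. ∎

### B.4 Proof of Theorem 4.1

Along an admissible trajectory, $f$ increases to a finite limit. So $|\xi(x_t)|^2$ is summable for the iteration and integrable for the flow. For the flow, $t\mapsto\xi(x_t)$ is also Lipschitz. In both cases $\xi(x_t)\to0$, and the limit set $\Omega$ is a compact subset of $Z$.

Since $\nabla G\cdot\xi=\xi^\top H\xi$, the increments of $G$ are $O(|\xi|^2)$. Hence $G(x_t)$ converges too, and both $f$ and $G$ are constant on $\Omega$.

Choose $z\in\Omega$ maximizing $\lambda_1$, and apply Lemma 5.3 to a tail of the trajectory that lies in $\mathcal O$. If some $s_t=0$, the trajectory is stationary from then on. So assume $s_t>0$ for all $t$.

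Let $\bar\eta$ bound the step sizes. Whenever $x_t\in B$, inequalities (3) and (1) and concavity give
$$|x_{t+1}-x_t|\le\bar\eta\,\psi'(s_t)|\xi(x_t)|^2\le\frac{\bar\eta}{c_0}\big(\psi(s_t)-\psi(s_{t+1})\big).\tag{6}$$
For the flow, the corresponding bound is $|\dot x_t|\le-\frac{d}{dt}\psi(s_t)$, and we set $\bar\eta=c_0=1$.

Since $z$ is a limit point, there is a late time $t_0$ at which $|x_{t_0}-z|+(\bar\eta/c_0)\psi(s_{t_0})$ is less than the radius of $B$. Summing or integrating shows that the trajectory never leaves $B$ after $t_0$. Its length after any $t\ge t_0$ is at most $(\bar\eta/c_0)\psi(s_t)$. So it has finite length and converges to $z$.

In the analytic case, (3) gives $s_t-s_{t+1}\ge cs_t^{2\theta}$, or $-\dot s_t\ge cs_t^{2\theta}$ for the flow. Thus $s_t^{1-2\theta}$ grows at least linearly, and the rate holds with $\rho=(1-\theta)/(2\theta-1)$. ∎

## Appendix C. Proof of Theorem 4.2

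Let $T$ be the iteration map or the time-one map of the flow. Choose $\eta_0$ so small that, near $\mathcal K$, we have $\eta_0\|D\xi\|<1$ and (1) holds with $c_0=\eta/2$.

The time-one map also satisfies (1) near any point of $Z$, because $|\xi|$ changes by a bounded factor in unit time. In both cases $T$ is a $C^3$ local diffeomorphism, so preimages of null sets are null.

By Theorem 4.1, every trajectory that stays in $\mathcal K$ converges to some $z\in Z$. By Lemma 5.1 there are three cases.

### C.1 All eigenvalues of $M(z)$ are negative

Then $z\in R$. We have $\xi(x_{t+1})=DT(z)\xi(x_t)+o(|\xi(x_t)|)$, and the direction of $\xi(x_t)$ approaches $E(z)$. On $E(z)$, the map $DT(z)$ equals $I+\eta M$ or $e^M$. Either is a strict contraction in the $N$-norm. So $|\xi(x_t)|$ and $|x_t-z|$ decay geometrically.

### C.2 $M(z)$ has a positive eigenvalue

Cover all such points by countably many neighborhoods from Fact A.2(1). A trajectory converging to one of them eventually stays in one of these neighborhoods. Its start therefore lies in a countable union of preimages of null sets.

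### C.3 $M(z)$ is singular and has no positive eigenvalue

Call a point of $Z$ *degenerate* if $M$ is singular there. By the same covering argument, it suffices to prove the following claim.

**Claim.** The points whose trajectories stay sufficiently close to $z$ and converge to a degenerate point form a null set.

**Step 1: Local geometry.** By Assumption 2.3, $Z$ is a curve with tangent line $\ker D\xi$, and $|\xi|\asymp\operatorname{dist}(\cdot,Z)$ near $z$.

Also $g(z)\ne0$. Otherwise $D\xi(z)=PH$ would annihilate both the top eigenvector and $\ker M(z)$, so its rank would be at most $d-2$.

Hence $E=g^\perp$ on $Z$ near $z$, and the degenerate points there are exactly the critical points of $f|_Z$. By tameness they form a finite union of points and arcs. So every degenerate point close enough to $z$ equals $z$ or is joined to $z$ by an arc of degenerate points. Along such an arc $f$ is constant, and so is $G$, by (2). All nearby degenerate points thus have the same values of $f$ and $G$ as $z$.

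**Step 2: Reduction to a surface.** The matrix $M(z)$ is diagonalizable with a one-dimensional kernel. So $DT(z)$ has eigenvalue $1$ with algebraic multiplicity two, and its other eigenvalues lie in $(0,1)$. Fact A.2(2) gives a surface $W$, containing $Z$ locally, and a retraction $\pi$.

The stable subspace of $DT(z)$ lies in the range of $D\xi(z)$, hence in $g(z)^\perp$. Its complement $T_zW$ is therefore not contained in $g(z)^\perp$. So $s=f(z)-f$ is a submersion on $W$ near $z$.

Let $A$ be the Borel set of $x\in W\setminus Z$ whose trajectories stay in a fixed small neighborhood of $z$ and converge to a degenerate point. Since $T$ is locally injective and fixes $Z$, we have $T(A)\subset A$.

Every point in the Claim is mapped by $\pi$ into $A\cup Z$, and $\pi$ is a submersion near $z$. So it suffices to show that $A$ has zero area in $W$.

**Step 3: Uniform bounds on $A$.** By Step 1, Lemma 5.3 with $\Omega=\{z\}$ applies to every trajectory starting in $A$, with a single gauge $\psi$. Together with (1), it gives for $x\in A$
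$$\frac1{|\xi(x)|}\le\psi'(s(x)),\qquad \sum_{t\ge0}|\xi(T^tx)|\le\frac{\psi(s(x))}{c_0}\le C,\qquad s(x)-s(Tx)\ge\frac{c_0}{\psi'(s(x))^2}.\tag{7}$$
While $s\ge\varepsilon$, the last bound makes $s$ drop by at least $c_0/\psi'(\varepsilon)^2$ per step. Hence $T^tA\subset\{0<s\le\varepsilon_t\}$ for some $\varepsilon_t\to0$.

**Step 4: A nearly invariant measure.** Choose $C^2$ coordinates $(\zeta,w)$ on $W$ in which $Z=\{w=0\}$. Then $|w|\asymp|\xi|$. Define
$$d\mu=\frac{d\zeta\,dw}{|w|}.$$

Since $T(\zeta,0)=(\zeta,0)$, the second component of $T$ has the form $w\,j(\zeta,w)$ with $j\in C^1$. Moreover $j(\zeta,0)=\det D(T|_W)(\zeta,0)$, which equals $1$ at $z$. The Jacobian of $T$ with respect to $\mu$ is therefore
$$\frac{\det D(T|_W)}{j}=1+O(|w|).$$

By the second bound in (7), the Jacobian of $T^t$ on $A$ is at least a constant $c>0$, uniformly in $t$. Now use the first bound in (7) and the fact that $s$ is a submersion:
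$$c\,\mu(A)\le\mu(T^tA)\le C\int_{\{0<s\le\varepsilon_t\}}\psi'(s)\,d\zeta\,dw\le C'\psi(\varepsilon_t)\longrightarrow0 .$$
So $\mu(A)=0$. This proves the Claim and the theorem. ∎

## Appendix D. Proofs for the Counterexamples

### D.1 Proof of Theorem 4.3

We first take $d=3$ and $k=2$.

**Step 1: The field near an ellipse.** Let $\gamma(\theta)$, $\theta\in\mathbb R/L\mathbb Z$, be a noncircular ellipse in the plane $x_3=0$, parametrized by arc length. Let $\tau$ be its unit tangent, $\nu$ its outward normal and $\kappa>0$ its curvature. Then $\nu'=\kappa\tau$ and $\kappa'\not\equiv0$.

Near the ellipse, use the analytic coordinates $x=\gamma(\theta)+y_1\nu(\theta)+y_2e_3$. Let $A(\theta)$ be a periodic, analytic, positive definite $2\times2$ matrix, to be chosen in Step 2. Set
$$f=-y_1+\tfrac12y^\top S(\theta)\,y,\qquad S=A^{-1}-\kappa I .$$

In the orthonormal frame $(\tau;\nu,e_3)$,
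$$g=\begin{pmatrix}\dfrac{y^\top S'y}{2(1+\kappa y_1)}\\[2mm]-(1,0)^\top+Sy\end{pmatrix},\qquad 
H=\begin{pmatrix}-\kappa+O(|y|)&(S'y)^\top+O(|y|^2)\\ S'y+O(|y|^2)&S\end{pmatrix}.$$
The last two columns of $H$ are the $y$-derivatives of $g$. The corner entry follows from $H\tau=-\nu'=-\kappa\tau$ on the ellipse.

Since $S+\kappa I=A^{-1}\succ0$, the smallest eigenvalue is simple and negative in a thin tube. It has an eigenvector
$$v=\big(1;\ \Gamma y+O(|y|^2)\big),\qquad\Gamma=-AS'.$$
Therefore
$$\xi=\sigma v,\qquad\sigma=\frac{g\cdot v}{|v|^2}=-(\Gamma y)_1+O(|y|^2).\tag{8}$$

The substitution $w=A^{-1}y=(S+\kappa I)y$ turns the linear system $y'=\Gamma y$ into
$$w'=\kappa'Aw .\tag{9}$$

**Step 2: Choice of $A$.** Put $m=e^{-\kappa'}$ and
$$\alpha=-\frac1L\int_0^L\kappa'm\,d\theta=\frac1L\int_0^L\kappa'\big(1-e^{-\kappa'}\big)\,d\theta>0 .$$
Let $q_1$ be the unique periodic solution of $q_1'-\alpha q_1=\kappa'$. For $C_0>0$ let
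$$q_2(\theta)=C_0\exp\Big(\alpha\theta+\int_0^\theta\kappa'm\Big),$$
which is periodic by the definition of $\alpha$.

The vectors $q=(q_1,q_2)$ and $r=(1,mq_2)$ satisfy $q'-\alpha q=\kappa'r$. Take $C_0$ so large that $r\cdot q=q_1+mq_2^2>0$ everywhere. With $q^\perp=(-q_2,q_1)$ and $\beta>0$, define
$$A=\frac{rr^\top}{r\cdot q}+\beta m\,\frac{q^\perp(q^\perp)^\top}{|q|^2}.$$
This matrix is positive definite, because $r$ and $q^\perp$ are linearly independent. It also satisfies $Aq=r$.

Hence $w=e^{-\alpha\theta}q$ solves (9), and $y=e^{-\alpha\theta}r$ solves $y'=\Gamma y$. Since $r_1\equiv1$, this gives $(\Gamma r)_1=-\alpha$.

One Floquet multiplier of (9) is $e^{-\alpha L}$. By Liouville's formula, the product of the two multipliers is
$$\exp\int_0^L\kappa'\operatorname{tr}A\,d\theta=\exp(C_1-\beta\alpha L),$$
where $C_1$ does not depend on $\beta$. For large $\beta$, the second multiplier is therefore $e^{-\tilde\alpha L}$ with $\tilde\alpha>\alpha$. Write the corresponding solution as $y=e^{-\tilde\alpha\theta}\tilde r(\theta)$, with $\tilde r$ periodic.

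**Step 3: An invariant cone.** Define coordinates $(a,b)$ by $y=a\,r(\theta)+b\,\tilde r(\theta)$. By (8), the flow is
$$\dot\theta=\sigma\big(1+O(|y|)\big),\qquad\dot a=\sigma\big(-\alpha a+O(|y|^2)\big),\qquad\dot b=\sigma\big(-\tilde\alpha b+O(|y|^2)\big),$$
with $\sigma=\alpha a+O(|b|+|y|^2)$.

In particular $\nabla\sigma\ne0$ in a thin tube. On $Z=\{\sigma=0\}$ we have $D\xi=v\,\nabla\sigma^\top$, which has rank one. So Assumption 2.3 holds.

Let $\mathcal C=\{0<a<\delta,\ |b|<\varepsilon a\}$. Fix $\varepsilon$ and then $\delta$ so small that $\alpha a/2\le\sigma\le2\alpha a$ on the closure of $\mathcal C$.

*The flow.* For small $\delta$, the coordinate $a$ decreases in $\mathcal C$. On the boundary $|b|=\varepsilon a>0$,
$$\frac d{dt}\big(|b|-\varepsilon a\big)=\sigma\big(-(\tilde\alpha-\alpha)\varepsilon a+O(a^2)\big)<0 .$$
So $\mathcal C$ is forward invariant. Inside it, $-\dot a\asymp a^2$ and $\dot\theta\asymp a$. Hence $a\asymp1/t$ and $\theta\to\infty$, and the limit set is the whole ellipse.

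*The iteration.* Put $h=\eta\sigma$. A step changes each coordinate by $\eta$ times its derivative along the flow, plus $O(h^2)$. Since $h=O(\eta a)$ on $\mathcal C$,
$$\theta^+-\theta=h\big(1+O(\delta)\big),$$
$$a^+=a\big(1-\alpha h+O(\delta+\eta)h\big),\qquad |b^+|\le(1-\tilde\alpha h)|b|+O(\delta+\eta)ha .$$
If $\delta+\eta$ is small compared with $\alpha$ and $\varepsilon(\tilde\alpha-\alpha)$, then $0<a^+<a$ and $|b^+|<\varepsilon a^+$. So $\mathcal C$ is invariant.

Again $a-a^+\asymp\eta a^2$. Thus $a_t\to0$ and $\sum_ta_t=\infty$. It follows that $\theta_t\to\infty$ with increments tending to zero, so the limit set is the whole ellipse. Inequality (1) holds for small $\eta$ by Taylor's formula.

**Step 4: General dimensions.** For $u\in\mathbb R^{k-2}$ and $u'\in\mathbb R^{d-k-1}$, take
$$f(x)-\tfrac12\epsilon_0|u|^2-\tfrac12\Lambda|u'|^2,\qquad 0<\epsilon_0<\min\kappa,\quad\Lambda>\max\kappa .$$
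For $x$ in a thin tube, the trailing eigenspace is spanned by $v$ and the $u'$-directions, with a uniform gap.

The SCMS field is $(\xi(x),0,-\Lambda u')$, whose Jacobian has rank $d-k$ at its zeros. The $x$-component evolves as before, $u$ is constant, and $u'\to0$. The open set $\mathcal C\times\{|u|<1\}\times\{|u'|<1\}$ has the required property. ∎

### D.2 Proof of Theorem 4.4

In coordinates $(x_1,x_2,u,u')\in\mathbb R^2\times\mathbb R^{k-1}\times\mathbb R^{d-k-1}$, let
$$f_0=x_1+x_1^3+2x_1x_2^2-(x_1^2+x_2^2)-\tfrac12|u|^2-\tfrac32|u'|^2 .$$
Let $B$ be the ball of small radius $r$ about the origin, and let $\delta\ll r$. On $B$, the eigenvalues $\lambda_k$ and $\lambda_{k+1}$ are close to $-2$. All others are close to $-1$ or $-3$.

For $f_0$, the joint eigenspace of $\lambda_k$ and $\lambda_{k+1}$ is spanned by $e_1,e_2$. The projection onto this space is a smooth function of the Hessian. So for $f$ the space has an orthonormal frame $\tilde e_1,\tilde e_2$ within $O(\delta)$ of $e_1,e_2$ in $C^1$. Set
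$$a=\tfrac12\big(\tilde e_2^\top H\tilde e_2-\tilde e_1^\top H\tilde e_1\big),\qquad b=\tilde e_1^\top H\tilde e_2 .$$
Then $(a,b)=(-x_1,4x_2)+O(\delta)$ in $C^1$, and $\lambda_k-\lambda_{k+1}=2\sqrt{a^2+b^2}$.

Suppose $a>0$ and $|b|\le a$. The eigenvector for $\lambda_{k+1}$ is then $\cos\vartheta\,\tilde e_1-\sin\vartheta\,\tilde e_2$, where $\tan2\vartheta=b/a$ and $|\vartheta|\le\pi/8$. Since $g=e_1+O(r)$,
$$\xi=\cos\vartheta\,(\cos\vartheta\,e_1-\sin\vartheta\,e_2)+O(r).$$
Hence
$$\dot a=-\cos^2\vartheta+O(r),\qquad\dot b=-2\sin2\vartheta+O(r).$$

For small $r$ this gives $\dot a\le-\frac45$. On the boundary $|b|=a>0$ it gives
$$\frac d{dt}(a-|b|)=\sqrt2-\cos^2\frac\pi8+O(r)>\frac12 .$$
So, inside $B$, a trajectory can leave the cone $\{|b|<a\}$ only at $a=b=0$.

Let $B'$ be the ball of radius $r/100$ about $-(r/10)e_1$. It lies in the cone, and $a\le0.12\,r$ on it. A trajectory from $B'$ has speed at most $2$, so it cannot leave $B$ within time $0.15\,r$. It must reach $a=b=0$ by that time. ∎

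## Appendix E. Proof of Proposition 4.5

Locally on $U_{d-1}$, let $v$ be a unit eigenvector for $\lambda_d$, and let $X$ denote differentiation along $v$. Put $\sigma=Xf$. Then $\xi=\sigma v$, and $M=X\sigma$ on $Z=\{\sigma=0\}$.

**Genericity.** Let $u=(\lambda_dI-H)^+g$, where $+$ denotes the pseudoinverse. First-order eigenvector perturbation gives $X\sigma=\lambda_d+D^3f[v,v,u]$. By induction, for $j\ge1$,
$$X^j\sigma=D^{j+2}f[v,\dots,v,u]+\big(\text{a function of the }(j+1)\text{-jet of }f\big).$$

Where $\sigma=0$ and $g\ne0$, we have $u\ne0$. There the equations $\sigma=X\sigma=\dots=X^d\sigma=0$ define a submanifold of codimension $d+1$ in jet space. By Thom's transversality theorem, a residual set of $f$ avoids it, is Morse, and satisfies Assumption 2.3.

Where $g=0$, the Morse condition gives $X\sigma=\lambda_d\ne0$. So at every $z\in Z$, some $X^j\sigma(z)$ is nonzero.

**Convergence.** Let $z\in Z$ be a limit point of an admissible trajectory. Choose coordinates $(s,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at $z$ with $X=\partial_s$. Then $f(\pm\rho,0)\ne f(z)$ for all small $\rho>0$.

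The coordinate $y$ is constant during each visit of the trajectory to this chart. If the trajectory did not converge to $z$, then $(\rho,0)$ or $(-\rho,0)$ would also be a limit point for some small $\rho$. This is impossible, since $f$ is constant on the limit set.

**Almost every limit is stable.** If $X\sigma(z)>0$, only the stationary trajectory converges to $z$. If $X\sigma(z)=0$, then $z$ is a critical point of $y|_Z$. By Sard's theorem, the critical values of $y|_Z$ form a null set. So the points that converge to such a $z$ without leaving the chart form a null set. Taking countably many charts and their preimages under the flow at integer times completes the proof. ∎
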